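\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lzero}{\ell_0}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\ic}[1]{\llbracket #1\rrbracket}
\newcommand{\open}[1]{\mathopen{]}#1\mathclose{[}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tnorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\topn}[2]{\lVert #1\rVert_{(#2,q)}}

\title{How many Capra-cuts does the $\lzero$ pseudonorm need?\\
Bounds over all source norms for Gaussian linear systems}
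\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every norm on $\RR^d$, called the source norm, yields a family of
Capra-affine minorants, or cuts, of the $\lzero$ pseudonorm.
We ask how many cuts are needed to prove that a linear system has no nonzero
$k$-sparse solution, and which source norm needs the fewest.
For a Gaussian $m\times d$ matrix with $d\geq 2m$ and $k\leq m$, we show that any
source norm fixed before the matrix is drawn requires, with high probability,
at least $(em/k)^{c(1+k^2/m)}$ cuts, however the cuts are selected.
When $d=O(m)$, $k/m$ is below a small constant and the right-hand side is fixed in
advance, the $\ell_p$ norm with $p=\log(d/k)$ attains this bound, up to the
constant in the exponent. In this setting, for $k\approx\sqrt m$, it needs
polynomially many cuts, whereas the Euclidean norm needs $e^{\Theta(\sqrt m)}$.
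The lower bound rests on an estimate, with sharp exponential rate,
of the Gaussian measure of convex sets that contain no sparse vector.
\end{abstract}

\section{Introduction}

Lower bounds in sparse optimization are difficult to obtain by
Fenchel duality, because the Fenchel biconjugate of the $\lzero$ pseudonorm is zero.
Chancelier and De~Lara \cite{CD21,CD22a,CD22b} have shown that the picture
changes when the scalar product is divided by a norm of the primal vector.
For the resulting Capra (constant along primal rays) coupling, and for many choices of
this source norm, $\lzero$ is the supremum of its Capra-affine minorants, which we call cuts.
Le~Franc, Chancelier and De~Lara~\cite{LCD} then computed the
Capra-subdifferential of $\lzero$ for all $\ell_p$ source norms.
They found that Capra-convexity, which holds for $1<p<\infty$, is lost at both endpoints, and they
proposed to bound $\lzero$ from below by maxima of finitely many cuts.
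Later works give a convergence result for a generalized cutting plane method,
with an application to sparse optimization~\cite{RCDL}, and describe the
Capra-convex sets~\cite{CDLR}.

Two questions decide what this approach can achieve:
how many cuts are needed, and which source norm should be used?
The second one is wide, since the theory accepts any norm, with no symmetry or monotonicity.
We treat both for the task of proving that $\lzero>k$ on the nonzero solutions of
$Ax=b$, where $A$ is a Gaussian $m\times d$ matrix.
Suppose that $2m\leq d=O(m)$, that $k/m$ is below a small constant, and that $b$ and the
source norm are chosen before~$A$. We prove that the least number of cuts,
over all source norms, is
\[
  (m/k)^{\Theta(1+k^2/m)}
\]
with high probability, and that this order is reached by the $\ell_p$ norm with $p=\log(d/k)$.
For $k\geq\sqrt m$, we also find the order of the exponent for each $\ell_p$ norm with
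$2\leq p\leq\log(m/k)$. The lower bound for all norms holds for every $d\geq 2m$,
and for all right-hand sides at once.

The scale $k^2/m$ has appeared in the certification of sensing matrices.
The verifiable condition of Juditsky and Nemirovski~\cite{JN} stops at
$k=O(\sqrt m)$ for wide matrices. The algorithm of Koiran and Zouzias~\cite{KZ} certifies the
restricted isometry property of a random matrix by enumerating supports of size about
$k^2/m$, and Ding, Kunisky, Wein and Bandeira~\cite{DKWB} give evidence, from
low-degree polynomials, that this running time is essentially optimal.
Our lower bound is of another kind. It concerns the size of the certificate,
it allows unlimited computation to select the cuts, and it uses no complexity hypothesis.
Our construction borrows an idea from each of \cite{JN} and~\cite{KZ}, as explained
in~\S\ref{sec:construction}.

We define cuts and their number in \S\ref{sec:background}.
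We state and prove the bounds in \S\ref{sec:main}, and we compare source norms and
discuss the assumptions in \S\ref{sec:discussion}.
The classical results that we use are collected in Appendix~\ref{app:tools}.

\section{Background on Capra-cuts of the $\lzero$ pseudonorm}
\label{sec:background}

We write $\ic{i,j}=\{i,\dots,j\}$, and $\lzero(x)$ for the number of nonzero
coordinates of~$x$. A vector is \emph{$k$-sparse} if $\lzero(x)\leq k$, and $k$ is always a
positive integer. The moduli of the coordinates of $x$, in nonincreasing order, are
$x_1^*\geq x_2^*\geq\cdots$. For a set $H$ of indices, $x_H$ is obtained by setting the
other coordinates to zero, and $x_{-H}=x-x_H$.
For $p\in\open{1,\infty}$, the conjugate exponent is~$q$, and the top-$(j,q)$ norm is
$\topn{y}{j}=\bigl(\sum_{i\leq j}(y_i^*)^q\bigr)^{1/q}$, with $\topn{y}{0}=0$.
The standard Gaussian measures on $\RR^n$ and on a subspace $E$ are $\gamma_n$ and
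$\gamma_E$. A \emph{Gaussian matrix} has independent standard normal entries.
Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

We introduce the quantity under study in \S\ref{sec:cuts}, and give it a geometric form in
\S\ref{sec:cones}.

\subsection{Cuts and certificates}
\label{sec:cuts}

Given a source norm $\tnorm{\cdot}$ on $\RR^d$, the Capra coupling
\cite[Definition~4.1]{CD22a} is $\cc(x,y)=\ps{x}{y}/\tnorm{x}$ for $x\neq0$, with
$\cc(0,y)=0$. The Capra-conjugate of $\lzero$ and the \emph{cut} of slope $y\in\RR^d$ are
\begin{equation}
  \lzero^{\cc}(y)=\sup_{x\in\RR^d}\bigl(\cc(x,y)-\lzero(x)\bigr),
  \qquad
  h_y(x)=\cc(x,y)-\lzero^{\cc}(y).
\end{equation}
Thus $h_y$ is the largest minorant of $\lzero$ of the form $\cc(\cdot,y)-\beta$.
The Capra-subdifferential $\partial_\cc\lzero(x)$ consists of the $y$ such that $h_y(x)=\lzero(x)$.

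\begin{definition}
Let $A$ be an $m\times d$ matrix and $b\in\RR^m$. For a given source norm,
$N(A,b,k)$ is the least cardinality of a finite set $Y\subset\RR^d$ such that
\begin{equation}
  \max_{y\in Y}h_y(x)>k\quad\text{for all } x\neq 0\text{ with } Ax=b.
  \label{eq:certificate}
\end{equation}
If there is no such set, then $N(A,b,k)=+\infty$.
\end{definition}

The maximum in~\eqref{eq:certificate} is the polyhedral-like lower bound
of~\cite[\S4.2]{LCD}. For $b=0$, \eqref{eq:certificate} proves that the spark of $A$
exceeds~$k$. A cutting plane method for minimizing $\lzero$ over the nonzero solutions
must generate at least $N(A,b,k)$ cuts before its lower bound exceeds~$k$.

\subsection{The cone excluded by a cut}
\label{sec:cones}

For $w\in\RR^d$, we define a concave function and an open convex cone by
\begin{equation}
  \psi_w(x)=\ps{x}{w}-\tnorm{x},\qquad K_w=\{x\mid\psi_w(x)>0\}.
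  \label{eq:cone}
\end{equation}
If $K_w\neq\emptyset$, its closure is $\overline K_w=\{\psi_w\geq0\}$, by concavity.
The two sets then have the same Gaussian measure, as the boundary of a convex set is negligible.

\begin{lemma}
\label{le:cut_to_cone}
For any source norm and any $y\in\RR^d$, the set $\{h_y>k\}$ is a cone $K_w$
that contains no $k$-sparse vector.
\end{lemma}

\begin{proof}
Since $\lzero^\cc(y)\geq0$, we can take $w=y/(k+\lzero^\cc(y))$.
The last assertion follows from $h_y\leq\lzero$.
\end{proof}

For the $\ell_p$ norms there is a converse. It comes from the concavity property of top
norms that underlies the formulas of~\cite[\S3.1]{LCD}.

\begin{lemma}
\label{le:cone_to_cut}
Let the source norm be $\norm{\cdot}_p$, with $p\in\open{1,\infty}$, and let $\lzero(w)>k$.
Then $y=w/(\topn{w}{k}-\topn{w}{k-1})$ is a Capra-subgradient of $\lzero$ at a $k$-sparse point, and
\begin{equation}
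  h_y(x)>k\iff\ps{x}{w}>\topn{w}{k}\norm{x}_p.
  \label{eq:cone_to_cut}
\end{equation}
\end{lemma}

\begin{proof}
H\"older's inequality and its equality case give
$\lzero^\cc(y)=\max_{j\in\ic{0,d}}(\topn{y}{j}-j)$, as in \cite[Proposition~4.4]{CD22a}.
The sequence $j\mapsto\topn{y}{j}$ is concave, being the $q$-th root of a
nonnegative concave sequence. Its $k$-th increment equals~$1$. Hence the maximum is
attained at $j=k$, and $h_y=k+\cc(\cdot,y)-\topn{y}{k}$. This gives~\eqref{eq:cone_to_cut}.
Let $\bar x$ have coordinates $\operatorname{sign}(y_j)|y_j|^{q-1}$ at $k$ indices of largest
$|y_j|$, and zero elsewhere. Then $h_y(\bar x)=k=\lzero(\bar x)$.
\end{proof}

\section{The number of Capra-cuts for Gaussian linear systems}
\label{sec:main}

Our main result bounds $N(A,b,k)$ from below for all source norms, and from above for $\ell_p$ norms.

\begin{theorem}
\label{th:main}
There are absolute constants $c,C>0$ with the following properties.
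Let $m\geq2$, $d\geq2m$ and $k\in\ic{1,m}$, and let $A$ be a Gaussian $m\times d$ matrix.
\begin{itemize}
\item[(i)] Fix any source norm on $\RR^d$. With probability at least $1-e^{-c(m+k^2)}$,
\begin{equation}
  \log N(A,b,k)\geq c\Bigl(1+\frac{k^2}{m}\Bigr)\log\frac{em}{k},
  \quad\forall b\in\RR^m.
  \label{eq:main_lower}
\end{equation}
\item[(ii)] Fix $b\in\RR^m$, suppose that $k\leq cm/\log(ed/m)$, and take the source norm
$\norm{\cdot}_p$ with $p=\log(d/k)$. With probability at least $1-2e^{-cm}$,
\begin{equation}
  \log N(A,b,k)\leq C\Bigl(1+\frac{k^2}{m}\log\frac{ed}{m}\Bigr)\log\frac dk.
  \label{eq:main_upper}
\end{equation}
\item[(iii)] For each $\kappa\geq2$, there are $\varepsilon_\kappa,C_\kappa>0$ as follows.
Fix $b\in\RR^m$, suppose that $d\leq\kappa m$ and $\sqrt m\leq k\leq\varepsilon_\kappa m$,
and take the source norm $\norm{\cdot}_p$ with $2\leq p\leq\log(m/k)$.
With probability at least $1-3e^{-cm}$,
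\begin{equation}
  c\,t_p\leq\log N(A,b,k)\leq C_\kappa t_p,
  \qquad\text{where } t_p=p\,\frac{k^2}{m}\Bigl(\frac mk\Bigr)^{2/p}.
  \label{eq:main_lp}
\end{equation}
\end{itemize}
\end{theorem}

When $d\leq\kappa m$, the right-hand sides of \eqref{eq:main_lower} and
\eqref{eq:main_upper} agree up to a factor that depends only on~$\kappa$.

The proof has three ingredients.
First, in \S\ref{sec:convex_sets}, we show that a convex set without sparse vectors,
such as the cone excluded by a cut, has small Gaussian measure.
Second, in \S\ref{sec:kernel}, we show that all these cones remain small inside a random kernel.
Third, in \S\ref{sec:construction}, we construct cuts for the $\ell_p$ norms.
We assemble the ingredients in \S\ref{sec:proof}.

\subsection{Convex sets that contain no sparse vector}
\label{sec:convex_sets}

For $\lambda>0$, $a\geq0$ and $\rho\in\open{0,1}$, we set
\begin{equation}
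  \zeta(\lambda,a)=\int_\RR e^{\min(au,\lambda)}\,d\gamma_1(u),\quad
  Z(\lambda)=\sup_{a\geq0}\zeta(\lambda,a),\quad
  I(\rho)=\sup_{\lambda>0}\bigl(\lambda\rho-\log Z(\lambda)\bigr).
\end{equation}
We begin with an estimate of the rate~$I$.

\begin{lemma}
\label{le:rate}
We have $I(\rho)\geq c\rho^2\log(e/\rho)$ for all $\rho\in\open{0,1}$.
\end{lemma}

\begin{proof}
We claim that, for $\lambda$ small enough and $a>0$,
\begin{equation}
  \zeta(\lambda,a)>1\implies\lambda/a\geq\sqrt{\log(1/\lambda)}.
  \label{eq:small_slope}
\end{equation}
Suppose that $\zeta(\lambda,a)>1$. From $\min(au,\lambda)\leq\lambda+\min(au,0)$, we get
$e^{-\lambda}<1-(1-e^{-a})\gamma_1\{u\leq-1\}$. Hence $a\leq C\lambda\leq1$ for small~$\lambda$.
Next, as $e^{au}-e^\lambda\geq a$ for $u\geq\lambda/a+1$, we have
\[
  1<\zeta(\lambda,a)=e^{a^2/2}-\int_\RR(e^{au}-e^\lambda)^+\,d\gamma_1(u)
  \leq e^{a^2/2}-a\,\gamma_1\{u\geq\lambda/a+1\}.
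\]
Therefore $\gamma_1\{u\geq\lambda/a+1\}\leq(e^{a^2/2}-1)/a\leq a\leq C\lambda$.
Since $\log\gamma_1\{u\geq M\}\sim-M^2/2$ as $M\to\infty$, this proves~\eqref{eq:small_slope}.

As $\zeta(\lambda,a)\leq e^{a^2/2}$, we deduce that
$\log Z(\lambda)\leq\lambda^2/(2\log(1/\lambda))$ for small~$\lambda$.
The choice $\lambda=\rho\log(1/\rho)$ gives $I(\rho)\geq(\frac12-o(1))\rho^2\log(1/\rho)$ as
$\rho\to0$. The other values of $\rho$ are covered because $I$ is nondecreasing.
\end{proof}

The next statement does not involve any norm.

\begin{theorem}
\label{th:convex}
Let $\rho\in\open{0,1}$. If $D\subset\RR^n$ is a convex Borel set on which $\lzero>\rho n$, then
\begin{equation}
  \gamma_n(D)\leq e^{-nI(\rho)}.
  \label{eq:convex}
\end{equation}
The rate is sharp: there is $M>0$, depending only on $\rho$, such that the convex sets
$D_n=\{x\in\RR^n\mid\sum_j\min(x_j/M,1)>\rho n\}$, on which $\lzero>\rho n$, satisfy
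$\frac1n\log\gamma_n(D_n)\to-I(\rho)$.
\end{theorem}

A weaker bound, $e^{-cn\rho^2}$, follows from Kleitman's diameter theorem~\cite{Kleitman}:
two sign changes of one vector that both lie in $D$ must share more than $\rho n$ signs, since
their midpoint lies in~$D$. That argument misses the logarithm in Lemma~\ref{le:rate}, which we need
in order to match~\eqref{eq:main_upper}.

\begin{proof}
First, we show that every log-concave $f:\RR\to[0,1]$ satisfies
\begin{equation}
  \int_\RR f\,d\gamma_1\leq Z(\lambda)\,\mu,\qquad\text{where }
  \mu=\sup_{u\in\RR}f(u)e^{-\lambda\lzero(u)}.
  \label{eq:one_dim}
\end{equation}
We have $f(0)\leq\mu$ and $f\leq\mu e^\lambda$. If $f$ takes a positive value on each side
of~$0$, then $\log f$ has a supergradient $a$ at~$0$. Hence
$f(u)\leq\mu e^{\min(au,\lambda)}$, and the integral is at most $\mu\zeta(\lambda,|a|)$.
Otherwise $f$ vanishes on one side of~$0$, and the integral is at most
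$\mu e^\lambda/2=\mu\lim_{a\to\infty}\zeta(\lambda,a)$.

Second, we prove~\eqref{eq:convex}. Let $f_j(x_1,\dots,x_j)$ be the $\gamma_{n-j}$-measure of
the section of $D$ obtained by fixing the first $j$ coordinates. Then $f_0=\gamma_n(D)$,
$f_n=\mathbf 1_D$ and $f_{j-1}=\int f_j\,d\gamma_1(x_j)$. Each $f_j$ is log-concave, by
Fact~\ref{fa:prekopa}. Applying~\eqref{eq:one_dim} to $x_1,\dots,x_n$ in turn, we get
\[
  \gamma_n(D)\leq Z(\lambda)^n\sup_{x\in\RR^n}\mathbf 1_D(x)e^{-\lambda\lzero(x)}
  \leq Z(\lambda)^ne^{-\lambda\rho n},
\]
and we optimize over~$\lambda$.

Third, we prove sharpness. Let $\lambda\in\open{0,1}$ and $a>0$, and put $\beta=1/(2a^2)$.
By the change of variable $v=au$, the derivative
$\partial_a\zeta(\lambda,a)=\int_{u<\lambda/a}ue^{au}\,d\gamma_1(u)$ has the sign of
\[
  G(\lambda,\beta)=\int_0^\lambda2v\sinh(v)\,e^{\beta(\lambda^2-v^2)}\,dv
  -\int_\lambda^\infty ve^{-v}e^{\beta(\lambda^2-v^2)}\,dv.
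\]
The function $G$ is continuous. As $\beta$ goes from $0$ to $\infty$, it increases strictly from
$(\lambda-1)e^\lambda<0$ to~$+\infty$. Hence $\zeta(\lambda,\cdot)$ has a unique maximizer
$a(\lambda)>0$, which is continuous in $\lambda$, and $Z(\lambda)>1$.
Since $G(1,\beta)>0$ for all $\beta>0$, we have $a(\lambda)\to\infty$ as $\lambda\to1$.

Put $M=\lambda/a(\lambda)$ and $\Lambda(\eta)=\log\int e^{\eta\min(u/M,1)}\,d\gamma_1(u)$.
Then $\Lambda(\lambda)=\log Z(\lambda)$, and the equation $\partial_a\zeta=0$ gives
\[
  \Lambda'(\lambda)=e^\lambda\,\gamma_1\{u\geq M\}/Z(\lambda).
\]
The right-hand side is continuous in~$\lambda$. It tends to $0$ as $\lambda\to0$,
by~\eqref{eq:small_slope}. It tends to $1$ as $\lambda\to1$, since then $M\to0$ and
$Z(\lambda)\to e/2$. We choose $\lambda$ so that it equals~$\rho$.
By Fact~\ref{fa:cramer},
$\frac1n\log\gamma_n(D_n)\to\log Z(\lambda)-\lambda\rho\geq-I(\rho)$,
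and~\eqref{eq:convex} gives the reverse inequality.
\end{proof}

\subsection{From the whole space to a random kernel}
\label{sec:kernel}

If each cut excludes a small part of $\ker A$, then many cuts are needed. This is the usual way
of counting the facets of a polytope close to a ball~\cite{Ball}.
Theorem~\ref{th:convex} does not suffice for it, because cuts are selected after $A$ is
known, and a convex cone of measure zero can fill half of $\ker A$.
We have to use the fact that all the cones $K_w$ come from one norm.
To avoid discretizing $w$, we condition on the sum of a Gaussian sample, after which $w$
enters through a single real number.

\begin{proposition}
\label{pr:transfer}
Let $m\geq2$ and $t>0$, and fix a norm on $\RR^{2m}$.
Let $W$ be the set of all $w\in\RR^{2m}$ such that $0<\gamma_{2m}(K_w)\leq e^{-t}$.
Let $E$ be a uniformly distributed $m$-dimensional subspace of $\RR^{2m}$, and let
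$\alpha(E)=\sup_{w\in W}\gamma_E(\overline K_w\cap E)$, with $\sup\emptyset=0$. Then
\begin{equation}
  \EE\bigl[\alpha(E)^{2m}\bigr]\leq\bigl(3e^{-t/24}\bigr)^{2m}.
  \label{eq:transfer}
\end{equation}
\end{proposition}

\begin{proof}
Let $g_1,\dots,g_m$ be independent with law $\gamma_{2m}$, and let $\Omega$ be the event that
they all lie in $\overline K_w$ for one and the same $w\in W$.\footnote{By Fatou's lemma,
$w\mapsto\gamma_{2m}(K_w)$ is lower semicontinuous, so $W$ is $\sigma$-compact, and
$(w,E)\mapsto\gamma_E\{\psi_w\geq0\}$ is upper semicontinuous. Hence $\Omega$ and $\alpha$ are Borel.}
We show that $\PP(\Omega)$ lies between the two sides of~\eqref{eq:transfer}.

\medskip
First, we prove that, for each $w\in W$ and $B\subset\ic{1,m}$,
\begin{equation}
  \PP\Bigl(\sum_{i\in B}\psi_w(g_i)\geq0\Bigr)\leq\bigl(2e^{-t/2}\bigr)^{|B|}.
  \label{eq:block}
\end{equation}
The function $F(u)=\gamma_{2m}\{\psi_w\geq u\}$ is log-concave, by Fact~\ref{fa:prekopa}.
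It is positive on $\RR$, because $\psi_w$ is continuous, positively homogeneous and somewhere positive.
Moreover $F(0)\leq e^{-t}$. A supergradient of $\log F$ at $0$ thus gives a number $a$ with
$F(u)\leq e^{-t-au}$ for all~$u$, and $a>0$ because $F(u)\to1$ as $u\to-\infty$.
The independent variables $\xi_i=t+a\psi_w(g_i)$ satisfy $\PP(\xi_i\geq v)\leq e^{-v}$, so that
$\EE e^{\xi_i/2}\leq2$. The event in~\eqref{eq:block} is $\{\sum_{i\in B}\xi_i\geq t|B|\}$, and
Markov's inequality gives the bound.

\medskip
Second, we bound $\PP(\Omega)$ from above. Let $S=\sum_ig_i$. For $\sigma\in\RR^{2m}$, let
$\PP_\sigma$ be the conditional law of $(g_i)_i$ given $S=\sigma$, that is, the law of
$(g_i-S/m+\sigma/m)_i$. Under $\PP_\sigma$, the event $\Omega$ is contained in the union over $w\in W$ of the events
\[
  \Omega_w=\Bigl\{\sum_{i=1}^m\psi_w(g_i)\geq0\Bigr\}
  =\Bigl\{\sum_{i=1}^m\tnorm{g_i}\leq\ps{\sigma}{w}\Bigr\}.
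\]
These are sublevel sets of one random variable, so they are nested. Therefore
\begin{equation}
  \PP_\sigma(\Omega)\leq\sup_{w\in W}\PP_\sigma(\Omega_w).
  \label{eq:nested}
\end{equation}
Split $\ic{1,m}$ into two blocks of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, both at least
$m/3$ and at most $m-1$. On $\Omega_w$, the sum of the $\psi_w(g_i)$ over one of the blocks is nonnegative.
Let $\varphi_j$ be the density of the centered Gaussian law on $\RR^{2m}$ with covariance $j\,\mathrm{Id}$.
Under $\PP_\sigma$, a block $(g_i)_{i\in B}$ has, with respect to its unconditional law, the density
\[
  \frac{\varphi_{m-|B|}\bigl(\sigma-\sum_{i\in B}g_i\bigr)}{\varphi_m(\sigma)}
  \leq\Bigl(\frac{m}{m-|B|}\Bigr)^{m}e^{\norm{\sigma}_2^2/(2m)}
  \leq3^me^{\norm{\sigma}_2^2/(2m)}.
\]
With \eqref{eq:block} and~\eqref{eq:nested}, this gives
$\PP_\sigma(\Omega)\leq6^me^{-tm/6}e^{\norm{\sigma}_2^2/(2m)}$.
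A probability is at most its square root, and $\EE e^{\norm{S}_2^2/(4m)}=2^m$. Hence
\begin{equation}
  \PP(\Omega)\leq(2\sqrt6)^me^{-tm/12}\leq\bigl(3e^{-t/24}\bigr)^{2m}.
  \label{eq:omega_upper}
\end{equation}

\medskip
Third, we bound $\PP(\Omega)$ from below, following the classical proof of Grinberg's
inequality for sections of a convex body~\cite{Grinberg}.
Let $\Delta(x_1,\dots,x_m)$ be the $m$-dimensional volume of the parallelepiped spanned by $x_1,\dots,x_m$.
By Fact~\ref{fa:bp}, the span of $g_1,\dots,g_m$ is uniformly distributed and, given that it equals $E$,
the law $Q_E$ of $(g_i)_i$ has a density on $E^m$ proportional to
$\Delta^m\prod_ie^{-\norm{x_i}_2^2/2}$.

Let $K=\overline K_w\cap E$, with $w\in W$ and $\gamma_E(K)>0$. Let $U$ be the Euclidean unit ball of $E$,
and write $J(D)=\int_{D^m}\Delta^m$ for $D\subset E$.
Since $K$ is a cone and $\Delta$ is positively homogeneous in each variable, polar coordinates give
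$Q_E(K^m)=J(K\cap U)/J(U)$. The set $K\cap U$ has the same volume as $rU$, where $r=\gamma_E(K)^{1/m}$.
By Fact~\ref{fa:busemann},
\[
  Q_E(\Omega)\geq Q_E(K^m)\geq\frac{J(rU)}{J(U)}=r^{2m^2}=\gamma_E(K)^{2m}.
\]
Taking the supremum over $w$ and then the mean over $E$, we get
$\PP(\Omega)\geq\EE[\alpha(E)^{2m}]$. With~\eqref{eq:omega_upper}, this proves~\eqref{eq:transfer}.
\end{proof}

We now translate this into a number of cuts. We identify $\RR^{2m}$ with the subspace of the first
$2m$ coordinates of $\RR^d$, equipped with the restriction of the source norm.

\begin{corollary}
\label{co:count}
Let $m\geq2$ and $d\geq2m$, fix a source norm, and let $A$ be a Gaussian $m\times d$ matrix.
Almost surely, $N(A,b,k)\geq m$ for all~$b$.
Suppose in addition that, for some $t>0$, every cone $K_w\subset\RR^{2m}$ without $k$-sparse vectors satisfies
$\gamma_{2m}(K_w)\leq e^{-t}$. Then, with probability at least $1-e^{-tm/24}$,
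we have $\log N(A,b,k)\geq t/144$ for all~$b$.
\end{corollary}

\begin{proof}
Almost surely, the first $2m$ columns of $A$ have rank $m$, and $E=\ker A\cap\RR^{2m}$ is a uniformly
distributed $m$-dimensional subspace. Let $b\in\RR^m$, and let $Y$ satisfy~\eqref{eq:certificate}, with $|Y|=N$.
By Lemma~\ref{le:cut_to_cone}, the nonzero solutions of $Ax=b$ in $\RR^{2m}$ are covered by
at most $N$ nonempty cones $K_w\subset\RR^{2m}$ without $k$-sparse vectors.
The closures of these cones cover~$E$. Indeed, if $x^0\in\RR^{2m}$ is a solution and $x\in E\setminus\{0\}$,
one of the cones contains $x^0+jx$, hence $x+x^0/j$, for infinitely many positive integers~$j$.

A nonzero vector orthogonal to $w$ is not in $\overline K_w$. So no nonzero vector of $E$ is orthogonal
to all our vectors $w$, and $N\geq m$.

Under the additional assumption, the covering gives $N\alpha(E)\geq1$.
By~\eqref{eq:transfer} and Markov's inequality, $\alpha(E)\leq3e^{-t/48}$ outside an event of
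probability at most $e^{-tm/24}$, which does not depend on~$b$.
As $N\geq2$, we then have $N^3\geq3N\geq e^{t/48}$.
\end{proof}

\subsection{Construction of cuts for the $\ell_p$ source norms}
\label{sec:construction}

The formulas of~\cite{LCD} show that a Capra-subgradient has two parts. Its largest coordinates
are those of a normal vector to the $\ell_p$ ball, and the others are free in a cube.
We give our cuts a similar shape, with a first part of length only $T\approx k^2/m$, the size of the
supports enumerated in~\cite{KZ}. The part in the cube is supplied by linear programming duality on the
kernel, as in~\cite{JN}.

For a positive integer $T$ and $p\geq2$, we set
\begin{equation}
  \theta=\frac1T\sum_{T<j\leq d}\Bigl(\frac Tj\Bigr)^{p/2},\qquad
  L=5pT\Bigl(\frac dk\Bigr)^{2/p}.
  \label{eq:theta}
\end{equation}
Comparison with an integral gives $\theta\leq\log(d/T)$ if $T\leq d$, and $\theta\leq1$ if $p\geq4$.
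We first build a small family of linear forms that controls all the coordinates of a vector.

\begin{lemma}
\label{le:forms}
Let $p\geq2$ and $k^2/d\leq T\leq d$. Then $L\geq T\log(2ed/T)$, and there is a set $V$ of at most
$e^{3L}$ Euclidean unit vectors with the following properties. The function
$R(x)=\max_{v\in V}\ps{x}{v}$ is positive for $x\neq0$, and $R(x)=\sqrt T$ implies
\begin{equation}
  x_j^*\leq\sqrt{T/j}\quad\forall j\in\ic{1,T},\qquad
  \sum_{j>T}(x_j^*)^p\leq\theta T+k.
  \label{eq:profile}
\end{equation}
\end{lemma}

\begin{proof}
We have $\log(2ed/T)\leq2+2\log(d/k)\leq2p(d/k)^{2/p}$, which gives the first assertion.
For $j\in\ic{1,d}$, let
\[
  l_j=\min\bigl(j,\lfloor L/\log(2ed/j)\rfloor\bigr).
\]
As $u\mapsto u\log(2ed/u)$ increases on $[1,d]$, we have $L\geq\log(2ed)$, so $l_j\geq1$ for all $j$,
and $l_j=j$ for $j\leq T$.

Fix $j$ and write $l=l_j$. Draw independently $\lceil2de^L\rceil$ vectors, uniformly among those with $l$
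coordinates equal to $\pm l^{-1/2}$ and the others zero. Given a set of $j$ indices with a sign for each,
one draw is supported in this set, with the prescribed signs, with probability
\[
  2^{-l}\binom jl\Big/\binom dl\geq\Bigl(\frac{j}{2ed}\Bigr)^{l}\geq e^{-L}.
\]
There are at most $3^d$ signed sets, and $3^de^{-2d}<1$. So, for some outcome, every signed set of size $j$
is matched by a draw. Let $V$ be the union over $j$ of such outcomes. Then $|V|\leq3d^2e^L\leq e^{3L}$.

Using the signed set of the $j$ largest coordinates of $x$, we get $R(x)\geq\sqrt{l_j}\,x_j^*$.
This gives the positivity of $R$ and the first part of~\eqref{eq:profile}.
For the second part, we use $\lfloor u\rfloor\geq u/2$ and $\log u\leq(p/e)u^{1/p}$, for $u\geq1$, to get
\[
  (x_j^*)^p\leq\Bigl(\frac Tj\Bigr)^{p/2}+\Bigl(\frac{2T\log(2ed/j)}{L}\Bigr)^{p/2}
  \leq\Bigl(\frac Tj\Bigr)^{p/2}+\Bigl(\frac{pT}{L}\Bigr)^{p/2}\sqrt{\frac{2ed}{j}}.
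\]
We sum over $j>T$, noting that $(pT/L)^{p/2}\leq k/(5d)$ and $\sum_{j\leq d}\sqrt{2ed/j}\leq5d$.
\end{proof}

The following proposition is deterministic.

\begin{proposition}
\label{pr:construction}
Let the source norm be $\norm{\cdot}_p$, with $2\leq p<\infty$. Let $s>0$, and let $E\neq\{0\}$ be a subspace
of $\RR^d$ such that
\begin{equation}
  \norm{x}_1\geq\sqrt s\,\norm{x}_2,\quad\forall x\in E.
  \label{eq:spread}
\end{equation}
Put $T=\lceil4k^2/s\rceil$, define $\theta$ and $L$ by~\eqref{eq:theta}, and suppose that
\begin{equation}
  4(3+\theta)^2\,T<s.
  \label{eq:room}
\end{equation}
Then there is a set $Y$ with $|Y|\leq e^{5L}$ such that $\max_{y\in Y}h_y>k$ on $E\setminus\{0\}$.
\end{proposition}

\begin{proof}
We have $s\leq d$ by~\eqref{eq:spread}, hence $k^2/d\leq T\leq d$. Let $V$ and $R$ be given by
Lemma~\ref{le:forms}. For $v\in V$, the linear form $\sqrt s\,\ps{\cdot}{v}$ is at most $\norm{\cdot}_1$ on~$E$.
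By the Hahn--Banach theorem, we can fix $z^v\in\RR^d$ such that
\begin{equation}
  \norm{z^v}_\infty\leq1,\qquad\ps{x}{z^v}=\sqrt s\,\ps{x}{v},\quad\forall x\in E.
  \label{eq:dual}
\end{equation}

First, we associate a cut with each $x\in E\setminus\{0\}$. Cuts are constant along rays, so we may
assume that $R(x)=\sqrt T$. Choose $v\in V$ with $\ps{x}{v}=\sqrt T$, and a set $H$ of $T$ indices of
largest~$|x_j|$. Put $n_j=\lfloor|x_j|^p\rfloor$ for $j\in H$, and $\Sigma=\sum_{j\in H}n_j$, and define
\begin{equation}
  w_j=\begin{cases}
    \operatorname{sign}(x_j)\,n_j^{1/q}&\text{if } j\in H,\\
    z^v_j&\text{if } j\notin H.
  \end{cases}
  \label{eq:w}
\end{equation}
For $j\in H$, we have $x_jw_j\geq n_j^{1/p}n_j^{1/q}=n_j$. By~\eqref{eq:profile}, $\norm{x_H}_1\leq2T$.
Hence \eqref{eq:profile} and~\eqref{eq:dual} give
\begin{align*}
  \ps{x}{w}&\geq\Sigma+\ps{x}{z^v}-\norm{x_H}_1\geq\Sigma+\sqrt{sT}-2T,\\
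  \topn{w}{k}^q&\leq\Sigma+k,\\
  \norm{x}_p^p&\leq\Sigma+k+(1+\theta)T.
\end{align*}
Now $\frac12\sqrt{sT}\geq k$ by the choice of $T$, and $\frac12\sqrt{sT}>(3+\theta)T$ by~\eqref{eq:room}.
As $1/p+1/q=1$, we obtain
\[
  \ps{x}{w}>\Sigma+k+(1+\theta)T\geq\topn{w}{k}\norm{x}_p.
\]
By H\"older's inequality, this forces $\norm{w}_q>\topn{w}{k}$, that is, $\lzero(w)>k$.
Lemma~\ref{le:cone_to_cut} then provides a vector $y$, determined by $w$, with $h_y(x)>k$.

Second, we count the vectors~$w$. Each is determined by $v$, by $H$ and by the integers
$\nu_j=\operatorname{sign}(x_j)n_j$, $j\in H$. There are at most $e^{3L}$ choices for $v$, and at most
$(ed/T)^T\leq e^L$ choices for~$H$. By~\eqref{eq:profile},
\[
  \prod_{j\in H}\max(|\nu_j|,1)\leq\bigl(T^T/T!\bigr)^{p/2}\leq e^{pT/2}.
\]
The number of $\nu\in\mathbb Z^H$ that satisfy this inequality is at most
\[
  e^{pT}\sum_{\nu\in\mathbb Z^H}\prod_{j\in H}\max(|\nu_j|,1)^{-2}
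  =e^{pT}\bigl(1+\pi^2/3\bigr)^T\leq e^L.
\]
So at most $e^{5L}$ different cuts occur.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

\begin{proof}
\textit{(i)} If $k\leq\sqrt m$, then~\eqref{eq:main_lower} follows from the almost sure bound
$N(A,b,k)\geq m$ in Corollary~\ref{co:count}. Let $k>\sqrt m$.
By Theorem~\ref{th:convex}, the assumption of Corollary~\ref{co:count} holds with $t=2m\,I(k/(2m))$.
By Lemma~\ref{le:rate}, $t\geq c(1+k^2/m)\log(em/k)$. This gives both~\eqref{eq:main_lower}
and the stated probability.

\medskip
\textit{(ii)} Let $P$ be an $(m-1)\times m$ matrix with orthonormal rows such that $Pb=0$.
Then $PA$ is a Gaussian matrix, and $E=\ker(PA)$ contains all the solutions of $Ax=b$.
By Fact~\ref{fa:kashin}, with probability at least $1-2e^{-cm}$, the subspace $E$
satisfies~\eqref{eq:spread} with
\begin{equation}
  s=c_0\,m/\log(ed/m),
  \label{eq:s}
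\end{equation}
where $c_0\in\open{0,1}$ is absolute. We take $c\leq c_0/100$, so that $1\leq k\leq s/100$.
Then $p=\log(d/k)\geq4$, hence $\theta\leq1$. Also $T\leq4k^2/s+1\leq s/2500+s/100<s/64$.
So~\eqref{eq:room} holds, and Proposition~\ref{pr:construction} gives
\[
  \log N(A,b,k)\leq5L=25e^2\,\lceil4k^2/s\rceil\log(d/k),
\]
which implies~\eqref{eq:main_upper}.

\medskip
\textit{(iii)} For the upper bound, we keep $E$ and $s$ as in~\eqref{eq:s}. The ratio $s/d$ is bounded
below in terms of~$\kappa$, while $T/d\leq4k^2/(sd)+k/d$ is as small as we wish when $\varepsilon_\kappa$ is small.
Since $\theta\leq\log(d/T)$ and $u(3+\log(1/u))^2\to0$ as $u\to0$, condition~\eqref{eq:room} holds for a
suitable~$\varepsilon_\kappa$. As $k\geq\sqrt m$, the ratio of $T$ to $k^2/m$ is bounded in terms of~$\kappa$,
and $(d/k)^{2/p}\leq\kappa(m/k)^{2/p}$. Hence $\log N(A,b,k)\leq5L\leq C_\kappa t_p$.

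For the lower bound, let $K_w\subset\RR^{2m}$ be nonempty and without $k$-sparse vectors.
Then $\topn{w}{k}\leq1<\norm{w}_q$, so that $\tau=w_k^*>0$.
Let $H$ be a set of $k$ indices of largest~$|w_j|$, let $g$ have law $\gamma_{2m}$, and put
$H_+=\{j\in H\mid w_jg_j>0\}$ and $r=\sqrt p\,(m/2)^{1/p}/e$. Consider the three conditions
\begin{equation}
  |H_+|\leq3k/4,\qquad\norm{g_{-H}}_p\geq r,\qquad\ps{g}{w_{-H}}\leq\tau(k/4)^{1/q}\,r.
  \label{eq:three}
\end{equation}
If they all hold, then $\norm{w_{H_+}}_q^q+k\tau^q/4\leq1$, and H\"older's inequality gives
\[
  \ps{g}{w}\leq\norm{w_{H_+}}_q\norm{g_H}_p+\tau(k/4)^{1/q}\norm{g_{-H}}_p\leq\norm{g}_p,
\]
so that $g\notin K_w$. We bound the probability that each condition fails.

$\bullet$ The first fails with probability at most $e^{-k/8}$, by Hoeffding's inequality.

$\bullet$ For $p\geq2$, the standard lower bound on the Gaussian tail gives
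\[
  \PP(|g_j|\geq\sqrt p)\geq\sqrt{2/\pi}\,\frac{\sqrt p}{1+p}\,e^{-p/2}\geq e^{-p}.
\]
There are at least $m$ indices outside $H$, and $me^{-p}\geq k$. By Chernoff's inequality, at least
$me^{-p}/2$ of them satisfy $|g_j|\geq\sqrt p$, except with probability at most $e^{-k/8}$.
In that case the second condition holds.

$\bullet$ The variable $\ps{g}{w_{-H}}$ is centered Gaussian, with variance at most $2m\tau^2$. So the third
condition fails with probability at most $\exp\bigl(-(k/4)^{2/q}r^2/(4m)\bigr)\leq e^{-t_p/500}$.

Since $k/m\leq e^{-p}$, we have $t_p=kp\,(k/m)^{1-2/p}\leq kp\,e^{2-p}\leq2k$.
Altogether, $\gamma_{2m}(K_w)\leq3e^{-t_p/500}$.
If $t_p\geq2000$, we apply Corollary~\ref{co:count} with $t=t_p/1000\geq2$.
Otherwise the bound $N(A,b,k)\geq m\geq2$ is enough. This proves~\eqref{eq:main_lp}.
\end{proof}

\section{Comparison of source norms and discussion}
\label{sec:discussion}

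We illustrate Theorem~\ref{th:main} in \S\ref{sec:comparison}, and examine its scope in \S\ref{sec:scope}.

\subsection{Comparison of source norms}
\label{sec:comparison}

Table~\ref{ta:comparison} gives the order of $\log N(A,0,k)$ for $d=2m$, next to the logarithm of the
number of supports of size~$k$. For a fixed $p\geq2$ and $\sqrt m\leq k=o(m)$, the ratio of $t_p$ to the
optimal exponent tends to infinity. So the exponent $p$ has to grow with~$m/k$, towards the
endpoint $p=\infty$ at which $\lzero$ ceases to be Capra-convex~\cite{LCD}.
In this setting, polynomially many cuts suffice for some source norm if and only if $k=O(\sqrt m)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & $\sqrt m\leq k\leq cm$ & $k=\lceil m^{1/2}\rceil$ & $k=\lceil m^{3/4}\rceil$\\
\hline
all supports & $k\log(m/k)$ & $m^{1/2}\log m$ & $m^{3/4}\log m$\\
$\ell_2$ norm & $k$ & $m^{1/2}$ & $m^{3/4}$\\
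$\ell_4$ norm & $k^{3/2}m^{-1/2}$ & $m^{1/4}$ & $m^{5/8}$\\
$\ell_{\log(d/k)}$ norm (optimal order) & $(k^2/m)\log(m/k)$ & $\log m$ & $m^{1/2}\log m$
\end{tabular}
\caption{Order of the logarithm of the number of cuts, for a Gaussian $m\times2m$ matrix}
\label{ta:comparison}
\end{table}

\subsection{Discussion}
\label{sec:scope}

First, the bound~\eqref{eq:main_upper} is achieved by an explicit rule for selecting cuts.
In the setting of Theorem~\ref{th:main}(ii), let $V$ consist of all vectors with $l\leq8T$ coordinates equal to
$\pm l^{-1/2}$ and the others zero. Then $|V|\leq e^{8L}$, and $R(x)=\sqrt T$ implies
$(x_j^*)^2\leq T/\min(j,8T)$. As $d\,8^{-p/2}\leq de^{-p}=k$, property~\eqref{eq:profile} holds, and the proof
of Proposition~\ref{pr:construction} yields at most $e^{10L}$ cuts.
With this $V$, the cut associated with $x$ is found by sorting the coordinates of $x$, solving the linear
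feasibility problem~\eqref{eq:dual} by a fixed deterministic method, and applying~\eqref{eq:w} and
Lemma~\ref{le:cone_to_cut}. Suppose that we add this cut whenever a nonzero solution $x$ is found at which the
current lower bound is at most~$k$. No cut is ever repeated, so the procedure reaches~\eqref{eq:certificate}
within $e^{10L}$ steps. This bounds iterations, not running time: finding $x$ remains a nonconvex problem.

Second, the source norm in Theorem~\ref{th:main}(i) cannot be allowed to depend freely on~$A$.
Suppose that $\ker A$ has no nonzero $k$-sparse vector, and let $\tnorm{x}=\norm{x}_\infty+M\norm{Ax}_2$.
For large $M$, we have $\tnorm{x}\geq(k+1)\norm{x}_\infty$ for all $k$-sparse~$x$. If $e_1,\dots,e_d$ is the canonical
basis, the $2d$ vectors $y=\pm(k+1)e_j$ then satisfy $\lzero^\cc(y)=0$, and they give~\eqref{eq:certificate} for $b=0$.
Of course, checking that $M$ is large enough is the original problem.

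Third, two cases are not settled here. When $d/m$ is unbounded, the right-hand sides of
\eqref{eq:main_lower} and~\eqref{eq:main_upper} differ by a factor that is at most $C\log^2d$.
When $b$ depends on $A$, as for a planted sparse solution, the lower bound still applies,
but we do not prove an upper bound.

\section{Conclusion}

For Gaussian systems with $2m\leq d=O(m)$, a fixed right-hand side and $k/m$ small, we have determined,
up to the constant in the exponent, the least number of Capra-cuts that prove $\lzero>k$, over all source
norms chosen before the matrix. The choice of norm matters a great deal: at $k\approx\sqrt m$, replacing the
Euclidean norm by $\ell_{\log(d/k)}$ reduces the number of cuts from $e^{\Theta(\sqrt m)}$ to a polynomial.
No other norm improves the order of the exponent. In this setting, the $\ell_p$ family, whose
Capra-subgradients are explicit, therefore already contains a source norm of optimal order.

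\appendix

\section{Background on convex geometry and probability}
\label{app:tools}

\begin{fact}[Pr\'ekopa \cite{Prekopa}]
\label{fa:prekopa}
If $f:\RR^{n}\times\RR^{n'}\to[0,1]$ is Borel and log-concave, then
$x\mapsto\int f(x,x')\,d\gamma_{n'}(x')$ is log-concave.
\end{fact}

In the next two statements, $\Delta(x_1,\dots,x_m)$ is the $m$-dimensional volume of the parallelepiped
spanned by $x_1,\dots,x_m$.

\begin{fact}[Blaschke--Petkantschin formula, {\cite[\S7.2]{SW}}]
\label{fa:bp}
For $1\leq m\leq n$, there is a constant $c_{n,m}>0$ such that every Borel function $f\geq0$ on $(\RR^n)^m$ satisfies
\[
  \int_{(\RR^n)^m}f=c_{n,m}\int\Bigl(\int_{E^m}f\,\Delta^{n-m}\Bigr)\,dE,
\]
where $dE$ is the uniform probability on the $m$-dimensional subspaces of $\RR^n$, and the other integrals
are with respect to Lebesgue measure.
\end{fact}

\begin{fact}[Busemann's random simplex inequality, \cite{Busemann}, {\cite[\S8.6]{SW}}]
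\label{fa:busemann}
Let $r\geq1$. Among convex bodies $D\subset\RR^m$ of a given positive volume, $\int_{D^m}\Delta^r$ is minimal
for the Euclidean ball centered at the origin.
\end{fact}

\begin{fact}[Kashin \cite{Kashin}, Garnaev and Gluskin \cite{GG}; see {\cite[Chapters~9 and~10]{FR}}]
\label{fa:kashin}
Let $A$ be a Gaussian $m\times d$ matrix with $m<d$. With probability at least $1-2e^{-cm}$,
\[
  \norm{x}_2\leq C\sqrt{\log(ed/m)/m}\;\norm{x}_1,\quad\forall x\in\ker A.
\]
\end{fact}

\begin{fact}[Cram\'er's theorem, {\cite[\S2.2]{DZ}}]
\label{fa:cramer}
Let $\xi_1,\xi_2,\dots$ be independent copies of a nonconstant real random variable such that
$\Lambda(\eta)=\log\EE e^{\eta\xi_1}$ is finite on~$\RR$. If $\lambda>0$ and $\rho=\Lambda'(\lambda)$, then
$\frac1n\log\PP(\xi_1+\dots+\xi_n>\rho n)\to\Lambda(\lambda)-\lambda\rho$.
\end{fact}

\end{document}
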